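\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\define}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SD}{\mathcal{S}(D)}
\newcommand{\Se}{\mathcal{S}_e(D)}
\begin{document}

\title{A Short Proof of the Shannon-McMillan-Breiman Theorem on a Regular Bratteli Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on a Bratteli diagram places a PMF on each level of the diagram, consistently along the edges. Kieffer proved a Shannon-McMillan-Breiman theorem for every such source, ergodic or not, on a regular diagram with finite levels. We give a short proof of that theorem, with almost sure convergence, $L^1$ convergence, and the identification of the limit and its distribution. The proof rests on the observation that the normalized self-information is a reversed martingale plus the tail of an absolutely convergent series. Kieffer's decomposition and coding theorems for regular diagrams are also recovered.
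\end{abstract}

\section{Introduction}

Consider a stationary sequential source with a finite alphabet. According to the Shannon-McMillan-Breiman (SMB) theorem \cite{mcmillan,breiman}, the self-information per symbol of its first $n$ outputs converges almost surely and in $L^1$. The limit is the entropy rate of the ergodic component that produced the outputs.

The theorem has been carried to other settings, among them amenable group actions \cite{lind} and hyperfinite equivalence relations \cite{nevo}. The second setting is near to ours. There Nevo and Pogorzelski, under an ergodicity hypothesis, use martingale convergence as an ergodic theorem and then reach the self-information through covering lemmas.

Our subject is Kieffer's SMB theorem for sources on a regular Bratteli diagram \cite[Thms.\ 5.3 and 5.4]{kieffer}. His is the only earlier proof known to us. By a counting argument on a labeled tree, he expresses the self-information as a sum along a random segment of an orbit of the Vershik transformation. He applies the pointwise ergodic theorem in both time directions, and obtains $L^1$ convergence from the mean ergodic theorem and uniform integrability. To find the distribution of the limit he uses two decomposition theorems, which he derives from Choquet's theorem, the Blum-Hanson representation theorem and a universal code.

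We use none of these steps. Instead we compare consecutive levels of the diagram by one conditional expectation. This shows that the normalized self-information is itself a reversed martingale, up to a remainder tending to zero, and both modes of convergence follow together. The Vershik transformation appears only so that the limit can be written in Kieffer's form. No result of \cite{kieffer} is assumed.

{\it Notation and Terminology.}
\begin{itemize}
\item Logarithms are to base $2$. $H(p)$ is the Shannon entropy of the probability mass function (PMF) $p$, and $\chi_F$ is the indicator of the event $F$.
\item An integer $\beta\geq2$ is fixed, and $S_\beta\define\{0,1,\dots,\beta-1\}$.
\item {\it L\'evy's downward theorem} \cite[Sec.\ 14.4]{williams} is the following statement. If $U$ is integrable and $\G_0\supset\G_1\supset\cdots$ are sigma-fields with intersection $\G$, then $\E[U|\G_n]\to\E[U|\G]$ almost surely and in $L^1$.
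\end{itemize}

\subsection{Regular Bratteli Diagrams}

{\it Definition: Regular diagram.} A Bratteli diagram $D=(V,E)$ has its vertices arranged in finite nonempty levels $V_0,V_1,\dots$. Each edge $e$ goes from a vertex $s(e)$ to a vertex $r(e)$ one level higher, and every vertex emits an edge. The diagram is {\it $\beta$-regular} if its edges can be labeled so that:
\begin{itemize}
\item {\bf (a.1):} Each $x\in V_n$, $n\geq1$, receives exactly $\beta$ edges, one with each label $i\in S_\beta$. We write $x[i]\in V_{n-1}$ for the lower end of the edge labeled $i$.
\item {\bf (a.2):} The tuple $(x[0],\dots,x[\beta-1])$ determines $x$.
\end{itemize}
In \cite{kieffer}, a $\beta$-regular diagram is, up to isomorphism, one whose level $n$ vertices are strings of length $\beta^n$, each joined to its $\beta$ consecutive blocks. Labeling edges by block position gives (a.1)-(a.2), as does any other ``indexing'' in the sense of that paper.

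A $\beta$-regular diagram $D$ and a labeling are fixed from now on. We use (a.2) only through the inequality
\begin{equation}
\sum_{x\in V_n}\;\prod_{i\in S_\beta}q(x[i])\;\leq\;\Big(\sum_{v\in V_{n-1}}q(v)\Big)^{\beta},\qquad q:V_{n-1}\to[0,\infty),
\label{kraft}
\end{equation}
which is seen by expanding the right side.

\subsection{Sources and Entropy Rate}

{\it Definition: Source.} A (Bratteli-Vershik) source on $D$ is a function $\mu:V\to[0,1]$ whose restriction $\mu_n$ to each $V_n$ is a PMF, and which satisfies
\begin{equation}
\mu(v)=\beta^{-1}\sum_{e:\,s(e)=v}\mu(r(e)),\qquad v\in V.
\label{source}
\end{equation}
The sources form a compact convex set $\SD\subset[0,1]^V$. Its extreme points are called {\it ergodic}. They form the set $\Se$, which carries its Borel sigma-field. The {\it entropy rate} of $\mu$ is
$$H_\infty(\mu)\define\inf_n\beta^{-n}H(\mu_n).$$
We will see in Section 3 that the sequence on the right is non-increasing.

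\subsection{Organization of Paper}

Section 2 sets up the path space. Section 3 states and proves the strong form of the SMB theorem (Theorem 3.1). Section 4 finds the distribution of its limit (Theorem 4.2), and in doing so proves the next two results, which comprise Theorems 1.7-1.9 of \cite{kieffer}.

{\bf Theorem 1.1: Decomposition Theorem.} {\it Let $D$ be $\beta$-regular and $\mu\in\SD$.}
\begin{itemize}
\item {\bf (a):} {\it Exactly one probability measure $\lambda_\mu$ on $\Se$ satisfies $\mu(v)=\int\sigma(v)\,d\lambda_\mu(\sigma)$ for all $v\in V$.}
\item {\bf (b):} $H_\infty(\mu)=\int H_\infty(\sigma)\,d\lambda_\mu(\sigma)$.
\end{itemize}

{\bf Theorem 1.2: SMB Theorem (Weak Form).} {\it Let $D$ be $\beta$-regular, $\mu\in\SD$, and $F_\mu(t)\define\lambda_\mu\{\sigma:H_\infty(\sigma)\leq t\}$. At each continuity point $t$ of $F_\mu$,}
$$\mu_n\{x\in V_n:-\beta^{-n}\log\mu(x)\leq t\}\to F_\mu(t).$$

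Section 5, which the SMB theorem does not need, recovers the coding theorems 1.5, 1.6 and 1.10 of \cite{kieffer}.

\section{Some Path Space Theory}

The material of this section is standard; see \cite{vershik14} and \cite[Sec.\ 3]{kieffer}.

\subsection{Random Paths}

An infinite path is a sequence of edges $\omega=(\omega_0,\omega_1,\dots)$ with $s(\omega_0)\in V_0$ and $r(\omega_n)=s(\omega_{n+1})$. Let $X_n(\omega)\define s(\omega_n)$ and let $Z_n(\omega)$ be the label of $\omega_n$, so that $X_{n-1}=X_n[Z_{n-1}]$. By (a.1), each word in $S_\beta^n$ labels exactly one path from level $0$ to a given vertex of $V_n$.

As in \cite{kieffer}, $\Omega_D$ is the set of infinite paths whose label sequence is not eventually periodic. A {\it cylinder} of length $n\geq1$ is obtained by prescribing the first $n$ edges, and the cylinders generate the sigma-field of $\Omega_D$. Let $\G_n$ be the sigma-field generated by $\omega_n,\omega_{n+1},\dots$, and let $\G\define\bigcap_n\G_n$.

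{\bf Lemma 2.1.} {\it For $\mu\in\SD$, there is a unique probability measure $P_\mu$ on $\Omega_D$ giving mass $\beta^{-n}\mu(x)$ to every cylinder of length $n$ that ends at $x$. Under $P_\mu$, the vertex $X_n$ has PMF $\mu_n$, and $(Z_0,\dots,Z_{n-1})$ is uniform on $S_\beta^n$ and independent of $\G_n$.}

{\it Proof.} Equation (\ref{source}) says that the cylinder masses are consistent. Kolmogorov's extension theorem therefore gives a unique measure on the set of all infinite paths. Since $\beta^n$ cylinders end at each $x\in V_n$, the PMF of $X_n$ is $\mu_n$.

For $m>n$, prescribe a path $(\omega_n,\dots,\omega_{m-1})$ ending at $x\in V_m$, and prescribe the word $(Z_0,\dots,Z_{n-1})$. This determines one cylinder, whose mass $\beta^{-m}\mu(x)$ does not depend on the word. Uniformity and independence follow. In particular, each of the countably many eventually periodic label sequences has probability $0$, so $\Omega_D$ has probability $1$. \hfill$\square$

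We write $\E_\mu$, or just $\E$, for expectation under $P_\mu$. Since $X_{n-1}=X_n[Z_{n-1}]$, the lemma gives
\begin{equation}
\E[\phi(X_{n-1})\,|\,\G_n]=\beta^{-1}\sum_{i\in S_\beta}\phi(X_n[i]),\qquad \phi:V_{n-1}\to\mathbb R.
\label{step}
\end{equation}

\subsection{Vershik Transformation}

Let $N\define\min\{n\geq1:Z_{n-1}<\beta-1\}$. The {\it Vershik transformation} $T$ replaces the first $N$ edges of $\omega\in\Omega_D$ by the path to $X_N$ labeled $(0,\dots,0,Z_{N-1}+1)$. It is a bijection of $\Omega_D$, whose inverse is given by the same rule with the order of the labels $0,\dots,\beta-1$ reversed. Let $\F_T$ be the sigma-field of $T$-invariant events.

{\bf Lemma 2.2.} $\F_T=\G$.

{\it Proof.} The {\it $n$-class} of $\omega$ consists of the $\beta^n$ paths that agree with $\omega$ from edge $\omega_n$ onward. Let $\pi_n(\omega)$ be its member whose first $n$ labels are $0$. Every event in $\G_n$ is a union of $n$-classes. Conversely, an event $F$ that is such a union equals $\pi_n^{-1}(F)$, and so lies in $\G_n$.

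As $T\omega$ is in the $N(\omega)$-class of $\omega$, we get $\G\subset\F_T$. On the other hand, as long as the integer $\sum_{j<n}\beta^jZ_j$ is less than $\beta^n-1$, applying $T$ adds $1$ to it and preserves the $n$-class. Each $n$-class thus lies in one orbit, and $\F_T\subset\G_n$ for every $n$. \hfill$\square$

\section{Shannon-McMillan-Breiman Theorem}

Fix $\mu\in\SD$. Almost surely $\mu(X_n)>0$, and then every $\mu(X_n[i])$ is positive by (\ref{source}). Define
$$f_n\define-\beta^{-n}\log\mu(X_n)\quad(n\geq0),\qquad
W_n\define\log\frac{\mu(X_n)}{\prod_{i\in S_\beta}\mu(X_n[i])}\quad(n\geq1),$$
both being $0$ where $\mu(X_n)=0$. These are bounded functions of $X_n$. Note that $f_n\geq0$ and $\E f_n=\beta^{-n}H(\mu_n)$. Kieffer describes the limit by means of the random variable
\begin{equation}
h_\mu\define\frac{1}{\beta-1}\Big(\chi_{\{N=1\}}\,\beta f_1-\sum_{n\geq2}\chi_{\{N=n\}}W_n\Big).
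\label{hmu}
\end{equation}

{\bf Theorem 3.1 (SMB Theorem).} {\it Let $D$ be $\beta$-regular and $\mu\in\SD$. Then $h_\mu$ is $P_\mu$-integrable, and
$$-\beta^{-n}\log\mu_n(X_n)\;\longrightarrow\;h_\mu^*\define\E_\mu[h_\mu|\F_T]$$
almost surely and in $L^1(P_\mu)$. Moreover, $\E_\mu h_\mu^*=H_\infty(\mu)$.}

{\it Proof Part 1: Convergence.} From (\ref{step}) and (\ref{kraft}), respectively,
\begin{gather}
\E[f_{n-1}|\G_n]=f_n+\beta^{-n}W_n,\label{drift}\\
\E\,2^{-W_n}=\sum_{x\in V_n:\,\mu(x)>0}\;\prod_{i\in S_\beta}\mu(x[i])\leq1.\label{ratio}
\end{gather}
For every real $t$ we have $|t|\leq t+2\cdot2^{-t}$, so $\E|W_n|\leq\E W_n+2$. By (\ref{drift}), the terms $\beta^{-n}\E W_n=\E f_{n-1}-\E f_n$ telescope. Hence
\begin{equation}
\sum_{n\geq1}\beta^{-n}\E|W_n|\leq\E f_0+2<\infty.
\label{summable}
\end{equation}
The remainder $\rho_n\define\sum_{k>n}\beta^{-k}W_k$ therefore tends to $0$ almost surely and in $L^1$. Subtracting the $\G_n$-measurable variable $\rho_{n-1}$ from both sides of (\ref{drift}) gives
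$$\E[f_{n-1}-\rho_{n-1}|\G_n]=f_n-\rho_n.$$
By induction,
\begin{equation}
f_n=\E[f_1-\rho_1|\G_n]+\rho_n,\qquad n\geq1.
\label{key}
\end{equation}
L\'evy's downward theorem now shows that $f_n\to\E[f_1-\rho_1|\G]$ almost surely and in $L^1$.

{\it Proof Part 2: The limit.} By Lemma 2.1, the event $\{N=n\}$ has probability $(\beta-1)\beta^{-n}$ and is independent of $\G_n$. So (\ref{summable}) shows that the series (\ref{hmu}) converges absolutely in $L^1$. Condition its $n$-th term first on $\G_n$ and then on $\G$, to get
$$\E[h_\mu|\G]=\E\Big[f_1-\sum_{n\geq2}\beta^{-n}W_n\,\Big|\,\G\Big]=\E[f_1-\rho_1|\G].$$
The left side is $h_\mu^*$ by Lemma 2.2. Finally, (\ref{ratio}) and Jensen's inequality give $\E W_n\geq0$. Thus $\E f_n=\beta^{-n}H(\mu_n)$ is non-increasing, and its limit $\E h_\mu^*$ equals $H_\infty(\mu)$. \hfill$\square$

{\bf Remark.} The variables $W_n$ and a telescoping bound like (\ref{summable}) are due to Kieffer \cite[Lemmas 5.1-5.2]{kieffer}, who uses them to check that $h_\mu$ is integrable before the convergence proof begins. What we add is (\ref{key}), a Doob decomposition in reversed time, which shows that this bound already yields the convergence.

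\section{Decomposition Theorems}

\subsection{Ergodic Component of a Path}

We follow Vershik's ergodic method \cite{vershik74,vershik14}; compare also \cite{dynkin}. For $k\leq n$, $v\in V_k$ and $x\in V_n$, let $\nu(v|x)$ be the fraction of the $\beta^n$ paths from level $0$ to $x$ that visit $v$. Define a $\G$-measurable random element $\Sigma$ of $[0,1]^V$ by
$$\Sigma(v)\define\limsup_{n\to\infty}\nu(v|X_n).$$
This definition refers to no source. For every $\mu\in\SD$, Lemma 2.1 gives $\nu(v|X_n)=P_\mu(X_k=v|\G_n)$, so L\'evy's theorem yields
\begin{equation}
\Sigma(v)=\lim_{n\to\infty}\nu(v|X_n)=P_\mu(X_k=v\,|\,\G)\quad\text{a.s. }[P_\mu].
\label{sigma}
\end{equation}
In particular $\E_\mu\Sigma=\mu$. On the levels below that of $x$, the function $\nu(\cdot|x)$ consists of PMFs and satisfies (\ref{source}). Passing to the limit, $\Sigma\in\SD$ almost surely.

{\bf Lemma 4.1.} {\it A source $\sigma$ is ergodic if and only if $P_\sigma\{\Sigma=\sigma\}=1$.}

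{\it Proof.} Suppose this probability is less than $1$. As $\E_\sigma\Sigma=\sigma$, some event $F=\{\Sigma(v)>\sigma(v)\}$ has $0<P_\sigma(F)<1$. Then $\sigma$ is a proper convex combination of the distinct sources $\E_\sigma[\Sigma|F]$ and $\E_\sigma[\Sigma|F^c]$.

Suppose instead that the probability is $1$, and that $\sigma=a\tau+(1-a)\tau'$ with $\tau,\tau'\in\SD$ and $0<a<1$. Then $P_\sigma=aP_\tau+(1-a)P_{\tau'}$. So $P_\tau\{\Sigma=\sigma\}=1$ and $\tau=\E_\tau\Sigma=\sigma$. \hfill$\square$

{\it Proof of Theorem 1.1(a).} We show that $\lambda_\mu$ is the distribution of $\Sigma$ under $P_\mu$.

{\it Existence.} If $C$ is a cylinder of length $k$ ending at $v$, then $P_\mu(C|\G_k)=\beta^{-k}\chi_{\{X_k=v\}}$, and so $P_\mu(C|\G)=\beta^{-k}\Sigma(v)=P_\Sigma(C)$. By the monotone class theorem, for each bounded measurable $U$ we have $\E_\mu[U|\G](\omega)=\E_{\Sigma(\omega)}U$ for almost every $\omega$. Take for $U$ the $\G$-measurable variable $\Sigma(v)^2$. We find that almost every value $\sigma$ of $\Sigma$ satisfies
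$$\E_\sigma[\Sigma(v)^2]=\sigma(v)^2=(\E_\sigma\Sigma(v))^2,\qquad v\in V.$$
These variances vanish, so $P_\sigma\{\Sigma=\sigma\}=1$ and $\sigma$ is ergodic. Since $\E_\mu\Sigma=\mu$, the distribution of $\Sigma$ has the required property.

{\it Uniqueness.} Let $\lambda$ be any probability measure on $\Se$ with $\mu=\int\sigma\,d\lambda(\sigma)$. Then $P_\mu=\int P_\sigma\,d\lambda(\sigma)$, because this holds on cylinders. By Lemma 4.1, for every Borel set $B\subset[0,1]^V$,
$$P_\mu\{\Sigma\in B\}=\int P_\sigma\{\Sigma\in B\}\,d\lambda(\sigma)=\lambda(B\cap\Se).$$
Thus $\lambda$ is the distribution of $\Sigma$. \hfill$\square$

\subsection{Distribution of the SMB Limit}

{\bf Theorem 4.2.} {\it Let $D$ be $\beta$-regular and $\mu\in\SD$. Then $h_\mu^*=H_\infty(\Sigma)$ almost surely $[P_\mu]$. Consequently, for every Borel set $B\subset\mathbb R$,}
$$P_\mu\{h_\mu^*\in B\}=\lambda_\mu\{\sigma\in\Se:H_\infty(\sigma)\in B\}.$$

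{\it Proof.} By Theorem 3.1, $\E[f_n|\G]\to h_\mu^*$ in $L^1$. Also $\Sigma(v)=0$ almost surely whenever $\mu(v)=0$. By (\ref{sigma}) and the non-negativity of relative entropy,
$$\E[f_n|\G]=-\beta^{-n}\sum_{v\in V_n:\,\mu(v)>0}\Sigma(v)\log\mu(v)\geq\beta^{-n}H(\Sigma_n)\geq H_\infty(\Sigma).$$
Hence $h_\mu^*\geq H_\infty(\Sigma)$.

For the opposite inequality we use a likelihood ratio, as in the sandwich proof of Algoet and Cover \cite{algoet}. Let $q$ be a PMF on $V_k$ with positive rational values. Extend it to the higher levels by
\begin{equation}
q(x)\define\prod_{i\in S_\beta}q(x[i]).
\label{product}
\end{equation}
By (\ref{kraft}), $q$ has total mass at most $1$ on each level $n\geq k$. So $u_n\define q(X_n)/\mu(X_n)$ has mean at most $1$. Put $g_n\define-\beta^{-n}\log q(X_n)$. Then
$$f_n=g_n+\beta^{-n}\log u_n\leq g_n+\beta^{-n}u_n.$$
By (\ref{step}), $\E[g_{n-1}|\G_n]=g_n$ for $n>k$, and so $\E[g_n|\G]=\E[g_k|\G]$. Conditioning the last display on $\G$ and taking limits in $L^1$, we obtain
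$$h_\mu^*\leq\E[g_k|\G]=-\beta^{-k}\sum_{v\in V_k}\Sigma(v)\log q(v).$$
Almost surely this holds for all of the countably many pairs $(k,q)$. The infimum of the right side over $q$ is $\beta^{-k}H(\Sigma_k)$, and the infimum of that over $k$ is $H_\infty(\Sigma)$. \hfill$\square$

{\it Proof of Theorems 1.1(b) and 1.2.} For the first, take expectations in $h_\mu^*=H_\infty(\Sigma)$. For the second, $f_n\to h_\mu^*$ almost surely and hence in distribution, and $h_\mu^*$ has distribution function $F_\mu$. \hfill$\square$

{\bf Remark.} For ergodic $\mu$ we have $\Sigma=\mu$ almost surely, so the limit in Theorem 3.1 is the constant $H_\infty(\mu)$. This is the asymptotic equipartition property.

\section{Source Encoding}

The coding theorems follow by customary arguments: coding by types in the first case (compare \cite{davisson}), and the typical set argument of \cite[Sec.\ 6]{kieffer} in the second.

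\subsection{Universal Lossless Encoding}

{\bf Theorem 5.1.} {\it Let $D$ be $\beta$-regular. There are binary prefix codes on the sets $V_n$ whose expected lengths $L_n(\mu)$ under $\mu_n$ satisfy $\beta^{-n}L_n(\mu)\to H_\infty(\mu)$ for all $\mu\in\SD$. If $\Lambda\subset\SD$ is closed and the restriction of $H_\infty$ to $\Lambda$ is continuous, then $\beta^{-n}(L_n(\mu)-H(\mu_n))\to0$ uniformly on $\Lambda$.}

{\it Proof.} Let $k=k(n)\leq n$ tend to infinity so slowly that, with $J\define(\beta^n+1)^{|V_k|}$, we have $\beta^{-n}\log J\to0$. For $x\in V_n$, let $q_x$ be the PMF $\nu(\cdot|x)$ on $V_k$. Its extension (\ref{product}) satisfies $-\log q_x(x)=\beta^{n-k}H(q_x)$. At most $J$ different PMFs $q_x$ occur, so $\sum_xq_x(x)\leq J$ by (\ref{kraft}). Kraft's theorem provides a prefix code with lengths $\lceil\log(J/q_x(x))\rceil$. As $\E_\mu q_{X_n}=\mu_k$ and entropy is concave,
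$$\beta^{-n}H(\mu_n)\leq\beta^{-n}L_n(\mu)\leq\beta^{-k}H(\mu_k)+\beta^{-n}(1+\log J).$$
The continuous functions $\mu\mapsto\beta^{-m}H(\mu_m)$ decrease to $H_\infty$, and by Dini's theorem they do so uniformly on the compact set $\Lambda$. Both claims follow. \hfill$\square$

\subsection{Fixed-Length Lossy Encoding}

{\bf Theorem 5.2.} {\it Let $D$ be $\beta$-regular, $\mu\in\SD$ and $0<\delta<1$. Let $M_n$ be the least size of a set $S\subset V_n$ with $\mu_n(S)\geq1-\delta$. Put $A(\delta)\define\sup\{t:F_\mu(t)<1-\delta\}$ and $B(\delta)\define\inf\{t:F_\mu(t)>1-\delta\}$. Then
$$A(\delta)\leq\liminf_n\beta^{-n}\log M_n\leq\limsup_n\beta^{-n}\log M_n\leq B(\delta),$$
and $A(\delta)=B(\delta)$ for all but countably many $\delta$.}

{\it Proof.} Let $t$ be a continuity point of $F_\mu$; such points are dense. The set $K_n\define\{x\in V_n:\mu(x)\geq2^{-\beta^nt}\}$ has at most $2^{\beta^nt}$ elements, and $\mu_n(K_n)\to F_\mu(t)$ by Theorem 1.2. If $t>B(\delta)$, this limit exceeds $1-\delta$, so $M_n\leq2^{\beta^nt}$ for large $n$. Counting the elements of $S\setminus K_n$ gives
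$$M_n\geq2^{\beta^nt}\,\big(1-\delta-\mu_n(K_n)\big),$$
and the last factor has a positive limit if $t<A(\delta)$. This proves the bounds. Finally, $F_\mu=1-\delta$ on $(A(\delta),B(\delta))$. These open intervals are therefore disjoint, and only countably many are nonempty. \hfill$\square$

\end{document}
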